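# Exactly unbiased tyranny-of-the-minority regression adjustment in randomized experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tyranny-of-the-minority (ToM) regression repairs the inefficiency of the analysis of covariance by changing only the regression weights. This paper shows that weights can also remove its bias. In a completely randomized experiment whose maximum leverage score is below a constant, one can fix two positive weights for each unit, one per arm, so that the weighted least squares coefficient of the treatment indicator is exactly unbiased for all potential outcomes. The statement excludes only the exponentially rare assignments at which the regression is singular or nearly so, and it allows the number of covariates to be proportional to the sample size. The weights are determined before randomization as the unique solution near the ToM weights of an explicit equation, and a simple iteration converges to them geometrically. We bound the finite-sample distance between the resulting estimator and the optimal linearly adjusted estimator. If the maximum leverage score tends to zero, at any rate, the estimator is asymptotically normal and optimal, and its usual heteroscedasticity-robust standard errors are valid.

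## 1. Introduction

Covariate adjustment in randomized experiments is most often carried out by regressing the outcome on the treatment indicator and the covariates. Freedman (2008) raised three objections to this practice: it can lose precision, its classical standard error can be invalid, and it is biased. Lin (2013) answered the first two with treatment-covariate interactions and robust standard errors. He also noted that the interactions can be replaced by weights that favor the smaller arm. Lu and Liu (2022) developed the design-based theory of this tyranny-of-the-minority (ToM) regression for a fixed number of covariates.

The third objection matters most when there are many covariates. With $k$ covariates and $n$ units, the bias can exceed the standard error once $k$ is large relative to $n^{1/2}$. Existing remedies replace the regression coefficient by another statistic. Lei and Ding (2021) and Song (2025) subtracted estimates of the leading bias terms, and Chang et al. (2024) subtracted an exact correction. Lu et al. (2023) also changed the slope estimator, and obtained asymptotic normality with $k$ proportional to $n$. Leave-out constructions give exact unbiasedness as well (Mickey, 1959; Wu and Gagnon-Bartsch, 2018; Abadie et al., 2025). The coefficient itself is known to be unbiased in special cases, notably a saturated regression conditional on being nonsingular (Miratrix et al., 2013).

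A detail in Lu and Liu (2022) suggests another route. In stratified experiments, they multiply the ToM weight by $m/(m-1)$, where $m$ is the size of the unit's stratum-by-arm cell. This is a leverage correction, since $1/m$ is the leverage due to the cell mean. We ask whether, for general covariates, some unit-level correction of the ToM weights makes the coefficient exactly unbiased. The correction must be fixed in advance, so the weight of a unit may depend on its own assignment but on no other assignment or outcome.

The closest results we know are approximate. Arkhangelsky et al. (2024) solved an equation for weights that make a two-way fixed effects regression consistent. Niu et al. (2026) reduced the bias of subsampled least squares by leverage-based weights. They leave a higher-order remainder, and need the leverage in the subsample to be at most an inverse logarithm.

We show that exact weights exist whenever the maximum leverage score is below a constant that depends only on the treatment proportion. The estimator is an ordinary regression coefficient, so it balances the covariates exactly and comes with the usual robust standard errors. Unlike that of the debiased estimator of Lu et al. (2023), its error scales with the regression residuals even when $k$ is proportional to $n$. The main difficulty is to keep every weight positive without losing a factor $\log n$. We overcome it with a dimension-free bound on the individual fitted values of a randomly weighted regression.

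Section 2 gives the framework and exhibits the bias of ToM regression. Section 3 constructs the weights, Section 4 studies efficiency and inference, and Section 5 discusses limitations. All proofs are in the Supplementary Material.

## 2. Weighted regression adjustment in completely randomized experiments

### 2.1. Notation and framework

Unit $i=1,\ldots,n$ has fixed potential outcomes $Y_i(1),Y_i(0)$ and fixed covariates $x_i\in\mathbb R^k$. The assignment $Z=(Z_1,\ldots,Z_n)^\top$ is uniform over the binary vectors with $n_1$ ones. Let $p_1=n_1/n$ and $p_0=1-p_1$. We observe $Y_i=Y_i(Z_i)$ and wish to estimate $\tau=\bar Y(1)-\bar Y(0)$, where bars denote population means.

The matrix with rows $(1,x_i^\top)$ is assumed to have full column rank. Let $H$ be the orthogonal projection onto its column space, and let
$$h_i=H_{ii},\qquad \kappa=\max_i h_i\ \ge\ (k+1)/n .$$

**Assumption 1.** (i) $p_*\le p_1\le 1-p_*$ for some $p_*\in(0,1/2]$; (ii) $\kappa\le\kappa_0$, where $\kappa_0>0$ is a sufficiently small constant depending only on $p_*$.

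Throughout, $C$ and $c$ denote positive constants depending only on $p_*$.

A *weight table* is a nonrandom array $w=\{w_i(z):1\le i\le n,\ z=0,1\}$ of positive numbers. Let $\hat\tau_w$ be the coefficient of $Z_i$ in the weighted least squares regression
$$Y_i\overset{w_i(Z_i)}{\sim}1+Z_i+x_i. \tag{1}$$
The ToM estimator $\hat\tau^{\rm tom}$ uses $w_i(z)=p_z^{-2}$.

Whatever the weights, $\hat\tau_w$ is undefined when $Z$ is collinear with the intercept and covariates. Let $R^2$ be the coefficient of determination of the unweighted regression $Z_i\sim1+x_i$. We work on the event
$$\mathcal A=\{1-R^2\ge \exp(-np_1p_0/64)\}.$$
Under Assumption 1, ${\rm pr}(\mathcal A^c)\le\exp(-np_1p_0/8)$; see Lemma 4.

**Remark 1.** The event $\mathcal A$ may contain every assignment, and then the results below are unconditional. This holds with probability tending to one if the $x_i$ are independent draws from a nonsingular normal distribution and $1\le k\le n/2$. Indeed, for each assignment, $1-R^2$ then has the ${\rm Beta}\{(n-1-k)/2,k/2\}$ distribution. Fix an integer $s\ge64/(p_1p_0)$. For large $n$, the moment of order $-s$ is at most $3^s$. By Markov's inequality and a union bound, some assignment lies outside $\mathcal A$ with probability at most $3^s2^n\exp(-n)$.

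### 2.2. Bias of ToM regression

Proposition 1 below shows that small leverage scores do not protect ToM regression from a bias of order $k/n$.

**Proposition 1.** Let $x_i$ consist of the indicators of $k$ disjoint groups, each of size $n/(2k)$, so that $\kappa=2k/n$. Let $Y_i(0)=0$ for all units, and let $Y_i(1)$ be $1$ in these groups and $0$ elsewhere. Under Assumption 1,
$$E(\hat\tau^{\rm tom}\mid\mathcal A)-\tau\le-\frac{p_1p_0k}{4n}+\frac Cn .$$

The estimator lies in $[0,1]$ in this example. It is therefore inconsistent when $k/n$ has a positive limit.

## 3. Unbiased ToM regression adjustment

### 3.1. An equation for the weights

Given a table $w$, let $\hat Z_i$ be the fitted values from the regression of $Z_i$ on $(1,x_i)$ with weights $w_i(Z_i)$. Put $r_i=Z_i-\hat Z_i$ and $D=\sum_iw_i(Z_i)r_i^2$. The Frisch–Waugh–Lovell theorem gives
$$\hat\tau_w=D^{-1}\sum_{i=1}^n w_i(Z_i)r_iY_i. \tag{2}$$
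We absorb the random denominator into the distribution of $Z$ by defining
$$E_w(F)=\frac{E(1_{\mathcal A}D^{-1}F)}{E(1_{\mathcal A}D^{-1})},$$
with corresponding probability ${\rm pr}_w$ and covariance ${\rm cov}_w$. Consider the $2n$ equations
$$\frac1{w_i(z)}=m_{iz}(w),\qquad\text{where}\quad m_{iz}(w)=p_z\,{\rm pr}_w(Z_i=z)-{\rm cov}_w(Z_i,\hat Z_i). \tag{3}$$
They involve no outcomes. Without covariates, the ToM weights solve them. With covariates, the second term measures the influence of a unit's assignment on its own fitted value, like the covariance penalties of Efron (2004).

**Proposition 2.** If ${\rm pr}(\mathcal A)>0$ and a weight table $w$ solves (3), then $E(\hat\tau_w\mid\mathcal A)=\tau$ for all potential outcomes.

Theorem 1 below, our main result, shows that a positive solution exists. Let
$$\mathcal W=\{w:\ 1/2\le p_z^2w_i(z)\le2\text{ for all }i,z\}$$
be the set of tables within a factor of two of the ToM weights.

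**Theorem 1.** Under Assumption 1, equation (3) has exactly one solution $w^*$ in $\mathcal W$. The estimator $\hat\tau^*=\hat\tau_{w^*}$ satisfies
$$E(\hat\tau^*\mid\mathcal A)=\tau\quad\text{for all potential outcomes.}$$
Moreover,
$$\max_{i,z}\left|\frac1{w_i^*(z)}-\left\{p_z^2-p_1p_0\left(h_i-\frac1n\right)\right\}\right|\le C\kappa^{3/2}. \tag{4}$$

**Remark 2.** To first order, (4) divides the ToM weight by $1-(h_i-1/n)p_{1-z}/p_z$. This has the same form as the stratified correction $1/(1-1/m)$ of Lu and Liu (2022). The correction is larger in the minority arm, so unbiasedness calls for a stronger tyranny at high-leverage units.

**Remark 3.** Some leverage condition is necessary. If $h_i=1$, then $r_i=0$ for every table and assignment, and (2) ignores the outcome of unit $i$.

### 3.2. Computation

Let $w^{(0)}$ be the ToM table. Define $1/w_i^{(t+1)}(z)$ as $m_{iz}(w^{(t)})$ truncated to $[p_z^2/2,\,2p_z^2]$. We measure errors by
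$${\rm dist}(w,w')^2=n^{-1}\sum_{i,z}\{1/w_i(z)-1/w_i'(z)\}^2 .$$
The relevant scale of the outcomes is
$$\sigma^2=\min_\beta\{p_1^{-1}S_1^2(\beta)+p_0^{-1}S_0^2(\beta)\},\qquad S_z^2(\beta)=\frac1{n-1}\sum_{i=1}^n\{Y_i(z)-\bar Y(z)-(x_i-\bar x)^\top\beta\}^2 .$$

**Theorem 2.** Under Assumption 1,

(i) ${\rm dist}(w^{(t)},w^*)\le C\kappa\,2^{-t}$ for all $t\ge0$;

(ii) $E\{(\hat\tau_w-\hat\tau^*)^2\mid\mathcal A\}\le C\sigma^2\,{\rm dist}(w,w^*)^2$ for all $w\in\mathcal W$.

The bias after $t$ iterations is thus at most $C\sigma\kappa2^{-t}$. The expectations in (3) are over the known design and can be approximated by simulating assignments. Part (ii) bounds the effect of any resulting error in the table. It also shows that the closed-form weights in (4) reproduce $\hat\tau^*$ up to $o_{\mathbb P}(\sigma n^{-1/2})$ when $n\kappa^3\to0$.

## 4. Efficiency and inference

Let $\hat\tau(\beta)$ be the difference in means of $Y_i-x_i^\top\beta$. Its variance is smallest at the vector $\beta^{\rm opt}$ that attains $\sigma^2$. The minimum is $V/n$, where $V=\sigma^2-S_\tau^2$ and $S_\tau^2$ is the population variance of the unit-level effects (Li and Ding, 2017). Theorem 3 below compares $\hat\tau^*$ with this infeasible estimator in finite samples.

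**Theorem 3.** Under Assumption 1, for all potential outcomes,
$$E\big[\{\hat\tau^*-\hat\tau(\beta^{\rm opt})\}^2\mid\mathcal A\big]\le C\kappa\,\sigma^2/n .$$

In particular, the mean squared error of $\hat\tau^*$ is $O(\sigma^2/n)$ even when $k$ is proportional to $n$, where ToM regression can be inconsistent. Adding a common linear function of the covariates to both potential outcomes does not change the bound.

Let $\varepsilon_i(z)=Y_i(z)-\bar Y(z)-(x_i-\bar x)^\top\beta^{\rm opt}$.

**Assumption 2.** As $n\to\infty$ with $p_*$ fixed, (i) $\kappa\to0$; (ii) $\sigma>0$ and $\liminf V/\sigma^2>0$; (iii) $\max_{i,z}\varepsilon_i(z)^2=o(n\sigma^2)$.

Let $\hat\varepsilon_i$ and $\hat h_i$ be the residuals and leverage scores of regression (1) with table $w^*$. Its heteroscedasticity-robust variance estimators are
$$\hat V_{{\rm HC}j}=D^{-2}\sum_{i=1}^n s_{ij}\{w_i^*(Z_i)r_i\hat\varepsilon_i\}^2,$$
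where $s_{ij}$ equals $1$, $n/(n-k-2)$, $(1-\hat h_i)^{-1}$ and $(1-\hat h_i)^{-2}$ for $j=0,1,2,3$, respectively.

**Theorem 4.** Under Assumptions 1 and 2, $(n/V)^{1/2}(\hat\tau^*-\tau)$ converges in distribution to $N(0,1)$, and $n\hat V_{{\rm HC}j}/\sigma^2\to1$ in probability for $j=0,1,2,3$.

Hence $\hat\tau^*$ attains the smallest asymptotic variance among linearly adjusted estimators. Since $\sigma^2\ge V$, the Wald intervals have asymptotic coverage at least the nominal level. When the leverage scores are of comparable size, this covers every $k=o(n)$.

## 5. Discussion

A table of weights fixed before randomization, used with robust standard errors, answers all three of Freedman's objections within a single regression without interactions. The proofs rely on a form of robustness that the with-interaction regression lacks: the pooled weighted Gram matrix of $(1,x_i)$ is comparable to the population Gram matrix at every assignment. The results also apply to cluster randomized experiments analyzed through scaled cluster totals, as in Lu and Liu (2022).

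We have not computed $\kappa_0$, and the value given by our proof is likely to be small. Proposition 2, however, applies to any positive solution of (3), whatever the leverage. The numerical performance of the method remains to be studied.

When $\kappa$ stays bounded away from zero, we prove unbiasedness and the root-$n$ rate but not asymptotic normality. The limiting distribution in that regime, the best leverage threshold, and the extension to experiments with many small strata are left open.

---

# Supplementary Material

Section A introduces notation. Section B proves four lemmas, of which Lemmas 2 and 3 contain the dimension-free argument. Section C proves the results in the main text.

## A. Notation

We write $A\lesssim B$ or $A=O(B)$ for $|A|\le CB$. The Euclidean norm is $|\cdot|$, and $\|F\|_s=(E|F|^s)^{1/s}$. The constant $\kappa_0$ is decreased finitely many times. Since $n\ge1/\kappa$, we may take $n$ large, and any fixed power of $n$ times $\exp(-cn)$ is $\lesssim$ any fixed power of $\kappa$.

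**Assignments.** Let $q=p_1p_0$, $\xi_i=Z_i-p_1$ and $\zeta_i=Z_i-p_0$. We have ${\rm cov}(Z)=\{qn/(n-1)\}(I-11^\top/n)\le I$. Hence, for any scalar or vector function $F$ of $Z$,
$$\sum_i|E(\xi_iF)|^2\le E|F|^2. \tag{5}$$
The $Z_i$ are negatively associated (Joag-Dev and Proschan, 1983). For $a$ with entries of one sign, this and Hoeffding's lemma give $E\exp(a^\top\xi)\le\prod_iE\exp(a_i\xi_i)\le\exp(|a|^2/8)$. Splitting a general $a$ by sign and using the Cauchy–Schwarz inequality,
$$E\exp(a^\top\xi)\le\exp(|a|^2/4),\qquad\text{so}\quad\|a^\top\xi\|_4\lesssim|a|. \tag{6}$$

**Weights.** Rescaling a table changes neither $\hat\tau_w$ nor $m_{iz}(w)$. Except in Sections C.1 and C.2, we multiply each table in $\mathcal W$ by $q$ and write
$$w_i(z)=qp_z^{-2}(1+\theta_{iz}),\qquad-1/2\le\theta_{iz}\le1,\qquad\delta=\max_{i,z}|\theta_{iz}|.$$
Equation (3) becomes $w_i(z)m_{iz}(w)=q$. Let $w_i=w_i(Z_i)$, $W={\rm diag}(w_i)$ and $\psi=W\zeta$. Then
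$$\psi_i=(1+\theta_{iZ_i})\xi_i,\quad E\psi_i=q(\theta_{i1}-\theta_{i0}),\quad w_i\zeta_i^2=q(1+\theta_{iZ_i}),\quad Ew_i=1+O(\delta). \tag{7}$$

Write $H=UU^\top$ with $U^\top U=I$, and let $G=U(U^\top WU)^{-1}U^\top$, with columns $g_i$. Put $f=G\psi$. Then
$$\hat Z_i=p_0+f_i,\qquad r=\zeta-f,\qquad HWr=0,\qquad D=\zeta^\top W\zeta-\psi^\top G\psi .$$
Since $cI\le W\le CI$, at every assignment
$$|Ga|\lesssim|Ha|,\qquad|g_i|\lesssim\kappa^{1/2},\qquad|f|+|r|\lesssim n^{1/2}.$$
Any $y$ in the range of $H$ satisfies $|y_i|\le\kappa^{1/2}|y|$. In particular, $f_i^2\lesssim\kappa n$.

A random vector $\eta$ is *local* if $\eta_i=\eta_i(Z_i)$ for each $i$. For such a vector, let $\bar\eta_i=|\eta_i(1)|+|\eta_i(0)|$.

**Swaps.** The letters $d,e$ denote unordered pairs of units. Let $Z^e$ be $Z$ with the two entries in $e$ exchanged. Put $F^e(Z)=F(Z^e)$, $\partial_eF=F^e-F$, and
$$L=n^{-1}\sum_e\partial_e,\qquad\Gamma(F)=n^{-1}\sum_e|\partial_eF|^2,\qquad\mathcal N(F)=E|F|^2+E\Gamma(F).$$
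Swaps preserve the distribution of $Z$, so
$$E\langle F,-LF'\rangle=(2n)^{-1}\sum_eE\langle\partial_eF,\partial_eF'\rangle. \tag{8}$$
Because $-LZ_i=\xi_i$, this implies
$$|{\rm cov}(Z_i,F)|\le\max_{e\ni i}E|\partial_eF|. \tag{9}$$
The resolvent identity gives, for local $\eta$,
$$\partial_eG=-G^e(\partial_eW)G=-G(\partial_eW)G^e,\qquad\partial_e(G\eta)=G^e\{\partial_e\eta-(\partial_eW)G\eta\}. \tag{10}$$
Here $\partial_eW$ and $\partial_e\eta$ vanish outside $e$.

Let $\mathcal V$ be the set of random vectors $Ga+(I-GW)a'$ with nonrandom $a,a'$. By (10),
$$\partial_ev=-G^e(\partial_eW)v\quad\text{and}\quad\Gamma(v)\lesssim|v|^2\qquad(v\in\mathcal V). \tag{11}$$

## B. Preliminary results

Let $P_t=\exp(tL)$ and $\mathcal RF=\int_0^\infty(P_tF-EF)\,dt$, so that $-L\mathcal RF=F-EF$. Conjugation by a swap permutes the swaps. Thus $L$, $P_t$ and $\mathcal R$ commute with each $\partial_e$.

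Lemma 1 below collects standard consequences of the positive curvature of the swap chain (Klartag et al., 2016). We prove the form that we need. Unlabeled maxima are over assignments.

**Lemma 1.** For scalar or vector $F$, we have $E|F-EF|^2\le E\Gamma(F)$, and
$$|\partial_e\mathcal RF|\le\max|\partial_eF|,\qquad\Gamma(\mathcal RF)\le4\max\Gamma(F),\qquad\Gamma(\mathcal RF)\le\pi^2\max|F|^2 .$$

*Proof.* Fix $e=\{l,m\}$. Let $\Omega_e=\{Z_l\ne Z_m\}$ and $L_e=n^{-1}\sum_{d\cap e=\emptyset}\partial_d$. Suppose that $u^e=-u$, so $u$ vanishes off $\Omega_e$. On $\Omega_e$, for each $j\notin e$, exactly one of the swaps $\{l,j\}$ and $\{m,j\}$ changes $Z$, and it leads out of $\Omega_e$. Therefore
$$Lu=L_eu-n^{-1}\{2+(n-2)\}u=L_eu-u .$$
Since $L_e$ preserves the property $u^e=-u$, taking $u=\partial_eF$ gives
$$\partial_eP_tF=\exp(-t)\exp(tL_e)\partial_eF. \tag{12}$$
The chain generated by $L$ changes $(Z_l,Z_m)$ at the constant rate $(n-1)/n$ while in $\Omega_e$, and until then it follows $L_e$. Thus $P_tu\ge\exp(-t)\exp(tL_e)u$ on $\Omega_e$ for every $u\ge0$. With (12) and Jensen's inequality, this yields
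$$\Gamma(P_tF)\le\exp(-t)P_t\Gamma(F). \tag{13}$$

The first claim follows from (13) and $E|F-EF|^2=\int_0^\infty E\Gamma(P_tF)\,dt$. The next two follow by integrating (12) and the square root of (13). Finally, (13) gives
$$P_t|F|^2-|P_tF|^2=\int_0^tP_s\Gamma(P_{t-s}F)\,ds\ge\{\exp(t)-1\}\Gamma(P_tF),$$
and $\int_0^\infty\{\exp(t)-1\}^{-1/2}dt=\pi$. ∎

The vectors in $\mathcal V$ depend on $Z$, so centering $\psi$ at its mean does not center $\langle v,\psi\rangle$. Lemma 2 below finds one centering that works for all of $\mathcal V$, together with an integration-by-parts formula. The construction is in the spirit of the corrector equations of homogenization theory.

**Lemma 2.** Under Assumption 1, for each $w\in\mathcal W$ there are a nonrandom $b\in\mathbb R^n$, continuous in $w$, and a random vector $\chi$ such that:

(i) $\max_i|b_i-E\psi_i|\lesssim\kappa^{1/2}$;

(ii) for every $v\in\mathcal V$ and every scalar function $\phi$ of $Z$,
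$$E\{\phi\langle v,\psi-b\rangle\}=(2n)^{-1}\sum_eE\{(\partial_e\phi)\langle v^e,\partial_e\chi\rangle\};$$

(iii) the quantities $J_{ie}=|\langle g_i^e,\partial_e\chi\rangle|+|\langle g_i,\partial_e\chi\rangle|$ satisfy $n^{-1}\sum_eJ_{ie}^2\lesssim\kappa$ for every $i$ and every assignment.

*Proof.* For $\mathbb R^n$-valued $F$, define
$$\mathcal SF=(2n)^{-1}\sum_e(\partial_eW)G^e\partial_eF,\qquad\text{so that}\quad(\mathcal SF)_l=(2n)^{-1}\sum_{e\ni l}(\partial_ew_l)\langle g_l^e,\partial_eF\rangle .$$
Then $|(\mathcal SF)_l|^2\lesssim\kappa n^{-1}\sum_{e\ni l}|\partial_eF|^2$. Summing over $l$ and using the last bound of Lemma 1,
$$|\mathcal S\mathcal RF|\lesssim\kappa^{1/2}\max|F|. \tag{14}$$
Let $\|F\|_*$ be the largest value of
$$|F_i|,\qquad|\partial_dF|,\qquad\Gamma(a^\top F)^{1/2}$$
over all assignments, units $i$, pairs $d$ and nonrandom unit vectors $a$. We claim that
$$\|\mathcal S\mathcal RF\|_*\lesssim\kappa^{1/2}\|F\|_*. \tag{15}$$

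*Step 1: decomposition.* Suppose $\|F\|_*\le1$ and put $\chi=\mathcal RF$. Lemma 1 gives $|\partial_e\chi|\le1$ and $\Gamma(a^\top\chi)\le4|a|^2$. Hence $|(\mathcal S\chi)_l|\lesssim\kappa^{1/2}$. Define $J_{ie}$ from this $\chi$. At a given assignment, take $a$ to be the value of $g_i$ there. Then (11) gives
$$n^{-1}\sum_eJ_{ie}^2\lesssim|g_i|^2+\Gamma(g_i)\lesssim\kappa. \tag{16}$$

If $d$ and $e$ are disjoint, the two swaps commute and $d$ does not change $\partial_ew_l$. The product rule and (10) therefore give
$$\partial_d\mathcal S\chi=A_d+B_d+C_d,\qquad A_d=\mathcal S\partial_d\chi=\mathcal S\mathcal R\partial_dF,$$
$$(B_d)_l=-(2n)^{-1}\sum_{e\ni l,\ e\cap d=\emptyset}(\partial_ew_l)\sum_{j\in d}G^e_{lj}(\partial_dw_j)\,\langle g_j^e,\partial_e\chi\rangle^d .$$
The remainder $C_d$ collects the terms of $\partial_d\mathcal S\chi-\mathcal S\partial_d\chi$ in which $e$ meets $d$. To prove (15), it suffices to show, for $T_d=A_d,B_d,C_d$ and every unit vector $a$, that
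$$|T_d|^2\lesssim\kappa,\qquad n^{-1}\sum_d\langle a,T_d\rangle^2\lesssim\kappa. \tag{17}$$

*Step 2: the term $A_d$.* The first bound in (17) follows from (14). For the second, take constants $\alpha_d$ with $\sum_d\alpha_d^2=1$ and let $F'=n^{-1/2}\sum_d\alpha_d\partial_dF$. Every unit vector $u$ satisfies $|\langle u,F'\rangle|\le\Gamma(u^\top F)^{1/2}\le1$, so $|F'|\le1$. By (14),
$$n^{-1/2}\sum_d\alpha_d\langle a,A_d\rangle=\langle a,\mathcal S\mathcal RF'\rangle\lesssim\kappa^{1/2}$$
at every assignment. Maximizing over $\alpha$ proves the bound.

*Step 3: the term $B_d$.* The Cauchy–Schwarz inequality and (16), applied at $Z^d$, give
$$\langle a,B_d\rangle^2\lesssim\sum_{j\in d}\Big(n^{-1}\sum_e\sum_{l\in e}|a_lG^e_{lj}|\,J_{je}^d\Big)^2\lesssim\kappa\,n^{-1}\sum_e\sum_{l\in e}a_l^2\sum_{j\in d}(G^e_{lj})^2 .$$
Now $n^{-1}\sum_e\sum_{l\in e}a_l^2\le1$. Both $\sum_{j\in d}(G^e_{lj})^2$ and $n^{-1}\sum_d\sum_{j\in d}(G^e_{lj})^2$ are at most $|g_l^e|^2\lesssim1$. This proves (17).

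*Step 4: the term $C_d$.* Each summand of $(C_d)_l$ is $O(\kappa^{1/2}/n)$. The number of pairs $e\ni l$ that meet $d$ is $n-1$ if $l\in d$, and two otherwise. Thus $|(C_d)_l|\lesssim\kappa^{1/2}\{1(l\in d)+1/n\}$. It follows that $\langle a,C_d\rangle^2\lesssim\kappa(\sum_{l\in d}a_l^2+1/n)$, which implies (17) and completes the proof of (15).

*Step 5: construction.* For small $\kappa_0$, (15) shows that $\mathcal S\mathcal R$ has norm at most $1/2$. Since $\psi$ is local with bounded entries, $\|\psi\|_*\lesssim1$. Define
$$F=(I+\mathcal S\mathcal R)^{-1}\psi,\qquad b=EF,\qquad\chi=\mathcal RF.$$
These are continuous in $w$, and $\|F\|_*\lesssim1$. Part (i) follows from $\psi-F=\mathcal S\mathcal RF$ and (15). Part (iii) is (16).

For (ii), note that $(-L+\mathcal S)\chi=\psi-b$. By (11), $\partial_e(\phi v)=(\partial_e\phi)v^e-G^e(\partial_eW)\phi v$. Hence (8) gives
$$E\langle\phi v,-L\chi\rangle=(2n)^{-1}\sum_eE\{(\partial_e\phi)\langle v^e,\partial_e\chi\rangle\}-E\langle\phi v,\mathcal S\chi\rangle,$$
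which is (ii). ∎

For local $\eta$, put $K(\eta)=\kappa|\bar\eta|^2+|HE\eta|^2$.

**Lemma 3.** Under Assumption 1, let $w\in\mathcal W$ and $y=G(\psi-b+u)$, where $u$ is nonrandom and $|u|\le1$. Then:

(i) $E(\phi^2y_i^2)\lesssim\kappa\,\mathcal N(\phi)$ for every $i$ and every scalar function $\phi$; in particular, $Ey_i^2\lesssim\kappa$;

(ii) $\mathcal N(G\eta)\lesssim K(\eta)$ and ${\rm var}(\eta^\top y)\lesssim K(\eta)$ for every local $\eta$.

*Proof.* We have $|y|^2\lesssim n$. Thus, for any vector $a$,
$$n^{-1}\sum_e\Big(\sum_{l\in e}a_l^2\Big)\Big(1+\sum_{l\in e}y_l^2\Big)\lesssim\sum_la_l^2(1+y_l^2). \tag{18}$$

(i) Since $|(Gu)_i|\lesssim\kappa^{1/2}$, we may take $u=0$. Let $\mu\ge0$ be the smallest number such that $E(\phi^2y_i^2)\le\mu^2\mathcal N(\phi)$ for all $i$ and $\phi$. It is finite because there are finitely many assignments.

By (10), $\partial_ey_i=\sum_{j\in e}G^e_{ij}\{\partial_e\psi_j-(\partial_ew_j)y_j\}$, and $|G^e_{ij}|\lesssim\sum_{l\in e}|G_{il}|$ for $j\in e$. So (18) gives $\Gamma(y_i)\lesssim\kappa+\sum_lG_{il}^2y_l^2$. The product rule and (11) give $\sum_l\mathcal N(\phi G_{il})=\mathcal N(\phi g_i)\lesssim\kappa\mathcal N(\phi)$. Applying the definition of $\mu$ to each $\phi G_{il}$, we obtain
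$$E\{\phi^2\Gamma(y_i)\}\lesssim\kappa(1+\mu^2)\mathcal N(\phi). \tag{19}$$

Now apply Lemma 2(ii) with $v=g_i$ and the scalar function $\phi^2y_i$, using
$$\partial_e(\phi^2y_i)=(\partial_e\phi)\{(\phi y_i)^e+\phi y_i\}+\phi\phi^e\partial_ey_i .$$
Both $J_{ie}$ and $|\partial_e\phi|$ are invariant under the swap $e$. The Cauchy–Schwarz inequality, Lemma 2(iii) and (19) therefore give
$$\begin{aligned}E(\phi^2y_i^2)&\le n^{-1}\sum_eE\big(|\phi y_i|\,|\partial_e\phi|\,J_{ie}\big)+n^{-1}\sum_eE\big(|\phi^e|J_{ie}\,|\phi\,\partial_ey_i|\big)\\&\lesssim\kappa^{1/2}\|\phi y_i\|_2\{E\Gamma(\phi)\}^{1/2}+\kappa^{1/2}\|\phi\|_2\,[E\{\phi^2\Gamma(y_i)\}]^{1/2}\\&\lesssim\{\kappa^{1/2}\mu+\kappa(1+\mu)\}\,\mathcal N(\phi).\end{aligned}$$
Hence $\mu^2\lesssim\kappa^{1/2}\mu+\kappa$, so $\mu^2\lesssim\kappa$.

(ii) Put $F=G\eta$. Since $\eta_i-E\eta_i=\{\eta_i(1)-\eta_i(0)\}\xi_i$ and ${\rm cov}(Z)\le I$, we have $E|F|^2\lesssim E|H\eta|^2\le K(\eta)$. By (10), $|\partial_eF|^2\lesssim\kappa\sum_{l\in e}(\bar\eta_l^2+F_l^2)$. These two bounds give $\mathcal N(F)\lesssim K(\eta)$.

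Next, (10) gives
$$\partial_e(\eta^\top y)=\sum_{j\in e}\big[(\partial_e\eta_j)y_j+F_j^e\{\partial_e\psi_j-(\partial_ew_j)y_j\}\big], \tag{20}$$
where $(F_j^e)^2\lesssim\sum_{l\in e}(\kappa\bar\eta_l^2+F_l^2)$. By Lemma 1, (18) and part (i),
$${\rm var}(\eta^\top y)\lesssim\sum_jE\{\bar\eta_j^2y_j^2+(\kappa\bar\eta_j^2+F_j^2)(1+y_j^2)\}\lesssim\kappa|\bar\eta|^2+\mathcal N(F)\lesssim K(\eta).\qquad∎$$

Lemma 4 below controls the denominator. Let $\rho=1_{\mathcal A}\,nq/D$ and $\lambda=\rho/E\rho$, so that $E_wF=E(\lambda F)$. Let $\mathcal B=\{R^2\le1/2\}$, which is contained in $\mathcal A$.

**Lemma 4.** Under Assumption 1, for $w\in\mathcal W$:

(i) ${\rm pr}(\mathcal B^c)\le\exp(-nq/8)$ and $\|R^2\|_4\lesssim\kappa$;

(ii) $E\rho\ge1/4$, $\rho+\lambda\lesssim1$ on $\mathcal B$, and $\rho+\lambda\lesssim\exp(nq/64)$ everywhere;

(iii) $\|\lambda-1\|_4\lesssim\kappa+\delta^2$;

(iv) $|E(\lambda\xi_i)|\lesssim n^{-1}\max_jE(\delta+|f_j|+f_j^2)+\exp(-cn)$.

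By (i) and (ii), a product of at most four factors $\rho$ or $\lambda$ has expectation $O\{\exp(-nq/16)\}$ on $\mathcal B^c$. We use this below to discard $\mathcal B^c$.

*Proof.* (i) We have $nqR^2=|U^\top\xi|^2$. Let $X$ be an independent standard normal vector in $\mathbb R^{k+1}$. By (6),
$$E\exp(nqR^2/2)=E\exp(X^\top U^\top\xi)\le E\exp(|X|^2/4)=2^{(k+1)/2}.$$
Both claims follow from Markov's inequality and $k+1\le\kappa n$, provided $\kappa\le q/4$.

(ii) Since $D$ is a minimized weighted sum of squares, $cn(1-R^2)\le D\le\zeta^\top W\zeta\le2nq$. All three claims follow.

(iii) By (7),
$$\frac D{nq}=1+n^{-1}\sum_i\theta_{iZ_i}-\frac{\psi^\top G\psi}{nq},\qquad\psi^\top G\psi\lesssim|H\psi|^2\lesssim n(R^2+\delta^2). \tag{21}$$
Let $\bar\theta$ be the mean of $n^{-1}\sum_i\theta_{iZ_i}$. By (6) and (i),
$$\|D/(nq)-1-\bar\theta\|_4\lesssim\delta n^{-1/2}+\kappa+\delta^2\lesssim\kappa+\delta^2.$$
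Using (ii) separately on $\mathcal B$ and $\mathcal B^c$, we get $\|\rho-(1+\bar\theta)^{-1}\|_4\lesssim\kappa+\delta^2$, which implies (iii).

(iv) Evaluate the sum of squares for $Z^e$ at the fitted values for $Z$. By (7),
$$\partial_eD\le\sum_{j\in e}\{w_j^e(\zeta_j^e-f_j)^2-w_j(\zeta_j-f_j)^2\}\le C\sum_{j\in e}(\delta+|f_j|+f_j^2).$$
By symmetry, $E|\partial_eD|=2E(\partial_eD)_+$. Also, $|\partial_e\lambda|\lesssim|\partial_eD|/n$ when both $Z$ and $Z^e$ lie in $\mathcal B$. Now apply (9). ∎

## C. Proofs for the results in the main text

### C.1. Proof of Proposition 1

Regard the remaining $n/2$ units as one more group. By (2), $\hat\tau^{\rm tom}$ is a weighted average of the within-group differences in means. A group with treated fraction $t$ has weight equal to its size times
$$\varphi(t)=\frac{t(1-t)}{p_1^2(1-t)+p_0^2t}=1-\frac{(t-p_1)^2}{p_1^2(1-t)+p_0^2t}.$$
Let $a$ be the average of $1-\varphi$ over the first $k$ groups, and let $a'$ be its value in the last group. Both lie in $[0,1]$. Since $\tau=1/2$, on $\mathcal A$ we have
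$$\hat\tau^{\rm tom}-\tau=\frac{a'-a}{2(2-a-a')}\le2a'-\frac a4 .$$
The inequality holds for $a'\le1/2$ because the denominator then lies in $[1,4]$. It holds for $a'>1/2$ because the left side is at most $1/2$.

Now $(t-p_1)^2\le1-\varphi(t)\le(t-p_1)^2/p_*^2$. The hypergeometric variance formula gives $Ea\ge qk/n$ and $Ea'\lesssim1/n$. Conditioning on $\mathcal A$ changes these means by $O\{\exp(-cn)\}$. ∎

### C.2. Proof of Proposition 2

Let $\nu_i=E_w\hat Z_i-p_0$. Then $r_i+\nu_i=(Z_i-p_0)-(\hat Z_i-E_w\hat Z_i)$, so
$$E_w\{1(Z_i=z)(r_i+\nu_i)\}=(2z-1)m_{iz}(w). \tag{22}$$
Multiply by $w_i(z)$ and sum over $z$. By (3), $E_w\{w_i(Z_i)(r_i+\nu_i)\}=0$.

The vector $\nu$ lies in the range of $H$, so the normal equations give $\sum_iw_i(Z_i)r_i\nu_i=0$ at every assignment. Hence $\sum_i\nu_i^2E_w\{w_i(Z_i)\}=0$, and $\nu=0$.

Equations (2), (3) and (22) now yield $E_w(D\hat\tau_w)=n\tau$. They also yield $E_wD=n$, because $D=\sum_iw_i(Z_i)r_iZ_i$. Therefore $E(\hat\tau_w\mid\mathcal A)=E_w(D\hat\tau_w)/E_wD=\tau$. ∎

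### C.3. Proof of Theorem 1

We prove existence and (4) here. Uniqueness follows from (26) below, whose proof uses only the solution constructed here.

*Step 1: a small shift.* Consider the box $\max_{i,z}|\theta_{iz}|\le\delta_0$, where $\delta_0$ is small and will be chosen in Step 2. Let $M=(I-WG)+G$. Then $M\psi=Wr+f$, $HM=G$, and $M^\top a\in\mathcal V$ for every nonrandom $a$.

The matrix $E_wM$ has a bounded inverse. To see this, suppose $(E_wM)a=a'$. Then $(E_wG)Ha=Ha'$, and $E_wG\ge cH$ gives $|Ha|\lesssim|a'|$. Since $a=a'+E_w\{(W-I)G\}Ha$, we obtain $|a|\lesssim|a'|$.

Define
$$u=-(E_wM)^{-1}E_w\{M(\psi-b)\}.$$
For a unit vector $a$, consider
$$a^\top M(\psi-b)=a^\top(\psi-b)-\{(W-I)a\}^\top G(\psi-b).$$
Under $E$, it has mean zero by Lemma 2(ii) with $\phi=1$, and variance $O(1)$ by Lemma 3(ii). Its mean under $E_w$ is therefore $O(\|\lambda-1\|_2)$. Lemma 4(iii) gives $|u|\lesssim\kappa+\delta_0^2$, so $|u|\le1$.

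*Step 2: a fixed point.* Put $y=G(\psi-b+u)$ and define
$$\Phi_i=q^{-1}(b_i-u_i),\qquad\Psi_i=q^{-1}E_w\{Z_iw_i(\zeta_i-y_i)\}-1.$$
These are continuous in $\theta$, since $\mathcal A$ does not depend on $\theta$. We have $E(Z_iw_i\zeta_i)=q(1+\theta_{i1})$. By (7) and Lemmas 2(i), 3(i) and 4(iii),
$$\Phi_i=\theta_{i1}-\theta_{i0}+O(\kappa^{1/2}+\delta_0^2),\qquad\Psi_i=\theta_{i1}+O(\kappa^{1/2}+\delta_0^2).$$
Thus every coordinate of the map
$$(\theta_{i1},\theta_{i0})_{i\le n}\mapsto(\theta_{i1}-\Psi_i,\ \theta_{i0}-\Psi_i+\Phi_i)_{i\le n}$$
is at most $C_1(\kappa^{1/2}+\delta_0^2)$ in absolute value, with $C_1$ free of $\delta_0$. Take $\delta_0=2C_1\kappa^{1/2}$. For small $\kappa_0$, the map sends the box into itself. Brouwer's theorem gives a point at which $\Phi=\Psi=0$. Call the corresponding table $w^*$.

At this point $b=u$, so $y=f$ and
$$E_w(Wr+f)=E_w\{M(\psi-b+u)\}=0.$$
The vectors $E_w(Wr)$ and $E_wf$ are orthogonal, so both vanish. Together with $\Psi=0$, this gives $E_w\{1(Z_i=z)w_ir_i\}=(2z-1)q$. By (22) with $\nu=E_wf=0$, the table solves (3). Proposition 2 gives unbiasedness.

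For later use, at $w^*$ Lemma 3 holds with $y=f$, and
$$\delta\lesssim\kappa^{1/2},\qquad\|\lambda-1\|_4\lesssim\kappa,\qquad Ef_i^2\lesssim\kappa,\qquad E(\lambda f)=0. \tag{23}$$

*Step 3: the expansion.* For any table, put $\alpha_i=E(\lambda\xi_i)$ and $\gamma_i=E(\lambda\xi_if_i)-\alpha_iE(\lambda f_i)$. Then
$$m_{iz}(w)=p_z^2+(2z-1)p_z\alpha_i-\gamma_i. \tag{24}$$
At $w^*$, Lemma 4(iv) and (23) give $\alpha_i=O(\kappa^{3/2})$ and $\gamma_i={\rm cov}(Z_i,f_i)+O(\kappa^{3/2})$.

The normal equations give $f=H\psi-H(W-I)f$. Thus $f_i=(H\psi)_i-\eta^\top f$, where $\eta_j=(w_j-1)H_{ij}$. We have $\psi_j(1)-\psi_j(0)=1+O(\kappa^{1/2})$, $\sum_jH_{ij}=1$, and $n^{-1}\sum_j|H_{ij}|\le(h_i/n)^{1/2}\le\kappa$. The formula for ${\rm cov}(Z)$ then yields
$${\rm cov}\{Z_i,(H\psi)_i\}=q(h_i-1/n)+O(\kappa^{3/2}).$$

The vector $\eta$ is local, with $\bar\eta_j\lesssim|H_{ij}|\le\kappa$. By (7), $K(\eta)\lesssim\kappa^2$. Lemma 3(ii) shows that $F=G\eta$ satisfies $EF_j^2\le\kappa E|F|^2\lesssim\kappa^3$. Hence (9), (20) and the Cauchy–Schwarz inequality give ${\rm cov}(Z_i,\eta^\top f)=O(\kappa^{3/2})$. Substituting into (24) proves (4). ∎

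### C.4. Proof of Theorem 2 and of uniqueness

Let $w\in\mathcal W$. Stars mark quantities at $w^*$, and $\Delta$ denotes the value at $w$ minus the value at $w^*$. Note that $|\Delta\theta|$ is comparable to $n^{1/2}{\rm dist}(w,w^*)$.

(i) Let $T=(\Delta W)r^*$. The normal equations give the exact identities
$$\Delta f=GT,\qquad\Delta D=r^\top T.$$
We have $E|T|^2\lesssim|\Delta\theta|^2$ by (23), and $|T|^2\lesssim n|\Delta\theta|^2$ at every assignment. Also $\Delta\rho=-\rho\rho^*\Delta D/(nq)$. Discarding $\mathcal B^c$ by Lemma 4, we obtain
$$\|\Delta\lambda\|_2\lesssim\|\Delta\rho\|_2\lesssim n^{-1/2}|\Delta\theta|,\qquad\|\lambda\Delta f\|_2+\|\rho^*T\|_2\lesssim|\Delta\theta|. \tag{25}$$

By (5), $|\Delta\alpha|\le\|\Delta\lambda\|_2\lesssim\kappa^{1/2}|\Delta\theta|$. Since $E(\lambda^*f^*)=0$,
$$\Delta\gamma_i=E\{\Delta\lambda\,(\xi_i-\alpha_i)f_i^*\}+E(\xi_i\lambda\Delta f_i)-\alpha_iE(\lambda\Delta f_i).$$
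We bound the sum of squares over $i$ of each term.

- The first is $\lesssim\|\Delta\lambda\|_2^2\,E|f^*|^2\lesssim\kappa|\Delta\theta|^2$.
- The vector $E(\xi_i\lambda\Delta f)$ lies in the range of $H$. So the second is at most $\kappa\sum_i|E(\xi_i\lambda\Delta f)|^2\lesssim\kappa|\Delta\theta|^2$, by (5) and (25).
- Lemma 4(iv) and $f_j^2\lesssim\kappa n$ give $|\alpha_i|\lesssim\kappa$. So the third is $\lesssim\kappa^2|\Delta\theta|^2$.

By (24), for small $\kappa_0$,
$$\Big[n^{-1}\sum_{i,z}\{m_{iz}(w)-m_{iz}(w^*)\}^2\Big]^{1/2}\le C\kappa^{1/2}\,{\rm dist}(w,w^*)\le\tfrac12\,{\rm dist}(w,w^*). \tag{26}$$
If $w$ also solves (3), the left side equals ${\rm dist}(w,w^*)$, so $w=w^*$. This proves the uniqueness in Theorem 1.

Truncation does not increase the distance to $w^*$, so each iteration at least halves it. Finally, ${\rm dist}(w^{(0)},w^*)\lesssim\kappa$ by (4).

(ii) Let $\varepsilon_i=\varepsilon_i(Z_i)$. Then
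$$Y_i=\bar Y(0)+\tau Z_i+(x_i-\bar x)^\top\beta^{\rm opt}+\varepsilon_i,\qquad|\bar\varepsilon|^2\lesssim n\sigma^2. \tag{27}$$
Hence the residual vector $\hat\varepsilon_w$ of regression (1) satisfies $|\hat\varepsilon_w|\lesssim n^{1/2}\sigma$. Since $r^*$ is a linear combination of the regressors, $r^{*\top}W\hat\varepsilon_w=0$. By (2), on $\mathcal A$,
$$\hat\tau^*-\hat\tau_w=r^{*\top}W^*\hat\varepsilon_w/D^*=-\rho^*T^\top\hat\varepsilon_w/(nq).$$
The conclusion follows from (25). ∎

### C.5. Proof of Theorem 3

All quantities are evaluated at $w^*$. Put $a_i=p_0\varepsilon_i(1)+p_1\varepsilon_i(0)$. The definition of $\beta^{\rm opt}$ gives $Ha=0$. Let $N=r^\top W\varepsilon$ and $N_0=\xi^\top\varepsilon$. Since $\xi_i\varepsilon_i=\xi_ia_i+q\{\varepsilon_i(1)-\varepsilon_i(0)\}$, we have $N_0=a^\top\xi$. By (2) and (27),
$$1_{\mathcal A}(\hat\tau^*-\tau)=\frac{\rho N}{nq},\qquad\hat\tau(\beta^{\rm opt})-\tau=\frac{N_0}{nq}.$$
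Unbiasedness gives $E(\lambda N)=0$. The identity $E_wD=nq$ gives $\rho={\rm pr}(\mathcal A)\lambda$.

By (7),
$$N-N_0=\sum_i\theta_{iZ_i}\xi_i\varepsilon_i-(W\varepsilon)^\top f.$$
The first term has variance $\lesssim\delta^2|\bar\varepsilon|^2\lesssim\kappa n\sigma^2$. Also $|E(W\varepsilon)-a|\le\delta|\bar\varepsilon|$, so
$$K(W\varepsilon)\lesssim\kappa n\sigma^2. \tag{28}$$
By Lemma 3(ii), $N_1=N-EN-N_0$ has mean zero and $\|N_1\|_2\lesssim(\kappa n)^{1/2}\sigma$. Moreover, $|N_1|\lesssim n\sigma$ at every assignment, and $\|N_0\|_4\lesssim n^{1/2}\sigma$ by (6).

From $E(\lambda N)=0$ and (23),
$$|EN|=|E\{(\lambda-1)(N_0+N_1)\}|\lesssim\kappa n^{1/2}\sigma.$$
Discarding $\mathcal B^c$ in the middle term below, we get
$$\|\lambda N-N_0\|_2\le\|\lambda-1\|_4\|N_0\|_4+\|\lambda N_1\|_2+\|\lambda\|_2|EN|\lesssim(\kappa n)^{1/2}\sigma.$$
Since ${\rm pr}(\mathcal A^c)\le\exp(-cn)$, the same bound holds for $\|\rho N-N_0\|_2$. Dividing by $nq$ and conditioning on $\mathcal A$ completes the proof. ∎

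### C.6. Proof of Theorem 4

We keep the notation of Section C.5. We have $\sum_ia_i=0$ and $|a|^2=q(n-1)V$. Assumption 2 therefore gives $\max_ia_i^2/|a|^2\to0$. Under this condition and Assumption 1(i), $a^\top\xi$ divided by its standard deviation converges to $N(0,1)$ (Li and Ding, 2017, Theorem 1). Theorem 3 transfers this limit to $\hat\tau^*$.

On $\mathcal B$, the leverage scores satisfy $\hat h_i=w_iG_{ii}+w_ir_i^2/D\lesssim\kappa$. Thus $s_{ij}=1+O(\kappa)$ uniformly, and it suffices to consider $j=0$.

Let $F=GW\varepsilon$, and let $\circ$ denote the entrywise product. Then $\hat\varepsilon=\varepsilon-F-(\hat\tau^*-\tau)r$, so
$$|r\circ\hat\varepsilon-\zeta\circ\varepsilon|\le|f\circ\varepsilon|+|r\circ F|+|\hat\tau^*-\tau|\,|r\circ r|.$$
By (23), $E|f\circ\varepsilon|^2\lesssim\kappa n\sigma^2$. By Lemma 3 and (28), $E|r\circ F|^2\lesssim\mathcal N(F)\lesssim\kappa n\sigma^2$. Finally, $|r\circ r|\le|r|\max_i|r_i|\lesssim\kappa^{1/2}n$ and $\hat\tau^*-\tau=O_{\mathbb P}(\sigma n^{-1/2})$. The right side of the display is therefore $o_{\mathbb P}(n^{1/2}\sigma)$.

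By (21), $D/(nq)\to1$ in probability. With (7), this gives
$$(n\hat V_{{\rm HC}0})^{1/2}=\{1+o_{\mathbb P}(1)\}\Big[\frac1n\sum_i\Big\{\frac{Z_i\varepsilon_i(1)^2}{p_1^2}+\frac{(1-Z_i)\varepsilon_i(0)^2}{p_0^2}\Big\}\Big]^{1/2}+o_{\mathbb P}(\sigma).$$
The quantity in square brackets has mean $(1-1/n)\sigma^2$. Its variance is $\lesssim n^{-2}\sum_{i,z}\varepsilon_i(z)^4$, which is $o(\sigma^4)$ by Assumption 2(iii). Chebyshev's inequality completes the proof. ∎
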